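# R-quadratic convergence at singular solutions of analytic least-squares problems by an extrapolated truncated Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is proposed for nonlinear least-squares problems whose fast convergence requires no regularity of the solution. It uses function values, gradients, and linear systems solved by truncated conjugate gradients. The residual is assumed to be real analytic or, more generally, the objective is assumed to be subanalytic with locally Lipschitz gradient. First, we show that for almost every center the nearly stationary points of the Tikhonov-regularized objective satisfy quantitative nondegeneracy bounds. Then we define an algorithm that extrapolates along paths of stationary points. For almost every starting point, its iterates either tend to infinity in norm or converge R-quadratically to a stationary point, with bounded work per iteration. The Jacobian may have any rank, the residual need not vanish, the solution need not be isolated, and no error bound is assumed. From almost every point near a zero of the residual, the iterates converge to a zero. The results are asymptotic and hold in exact arithmetic.

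**Keywords:** nonlinear least-squares, singular solutions, truncated Newton method, extrapolation, quadratic convergence

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m ,$$

with no relation imposed between $m$ and $n$.

Fasano, Lampariello and Sciandrone [11] combine the Gauss-Newton iteration with a truncated conjugate gradient method (CG), an occasional regularization and a nonmonotone line search. They prove that limit points are stationary when the level set is compact. They also obtain a superlinear rate when the residual vanishes at the limit and the Hessian is positive definite there. The last assumption excludes some of their own test problems, such as the Extended Powell singular function. It cannot simply be dropped: for $r(x)=x^2$ the Gauss-Newton step only halves $x$. We ask whether a globally convergent method, whose linear algebra consists of truncated CG solves, can converge fast whatever the nature of the solution.

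The available fast rates rely on some substitute for nonsingularity. Levenberg-Marquardt methods converge quadratically at zeros satisfying a local error bound [22], and superlinearly under Hölder error bounds with restricted exponents [1, 17]. Truncated trust-region Newton methods are superlinear under the Polyak-Łojasiewicz condition [19]. Newton's method converges linearly at regular singularities [12], but it may diverge near irregular ones [13]. A gradient method with a nearly linear rate under fourth-order growth is given in [7]. For a general analytic function, the Łojasiewicz inequality yields only sublinear rates [2]. Deflation [16] and tensor methods [8] can overcome degeneracy by using higher derivatives. The former is designed for isolated complex zeros, and the latter minimize a polynomial model at each step.

In this paper we remove all conditions on the solution. Let $r$ be analytic. For almost every starting point with a compact level set, the method defined below converges to a stationary point $x^*$, and

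$$\|x_k-x^*\|\le C q^{2^k}\quad(q<1),\qquad \|\nabla f(x_{k+1})\|\le C\|\nabla f(x_k)\|^2$$

for all large $k$. Each of these iterations solves a bounded number of linear systems with one coefficient matrix. Thus $O(\log\log(1/\varepsilon))$ gradient evaluations give accuracy $\varepsilon$, and second derivatives are not required. The result extends to nonsmooth residuals, including those of analytic inequality systems and complementarity problems. We know of no earlier method based only on gradients and linear systems for which even a linear rate has been proved for all analytic residuals.

The constants depend on the problem and on the starting point, so there is no conflict with worst-case lower bounds over classes of problems, such as [24]. Some assumption beyond smoothness is to be expected: for $C^\infty$ scalar equations with zeros of arbitrary multiplicity, the linear rate of bisection is nearly optimal [20].

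Several ingredients are borrowed. Regularization toward the starting point is used in [3], and homotopies with a generic center are due to [6]. The closest earlier work is the power series method of Morgan, Sommese and Wampler [18], which computes singular endpoints of complex homotopy paths by extrapolation in a fractional power of the parameter. Related reparametrizations of central paths appear in [4, 21]. Our Proposition 1 is a quantitative Sard-type result in the spirit of [15, 23]. The contribution is to show that, for real, nonconvex and possibly nonsmooth problems, the Newton region around a generic path has a size bounded below by a fixed power of the parameter. This gives a globally convergent algorithm that needs no information about the singularity.

In Section 2 we establish the nondegeneracy estimate and analyze an extrapolation scheme. In Section 3 we define the method and prove its convergence properties; the main result is Proposition 5. Section 4 deals with the computational cost and with an example.

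## 2. An extrapolation scheme for computing the trial point

We assume throughout that:

(a) $f$ is differentiable and $\nabla f$ is locally Lipschitz continuous;

(b) the graph of $f$ is a subanalytic set.

Both conditions hold if $r$ is real analytic. For analytic $G_i$, they also hold with components $r_i=\max\{0,G_i\}$, and with the Fischer-Burmeister components $r_i=(x_i^2+G_i^2)^{1/2}-x_i-G_i$.

For a center $a\in\mathbb R^n$ and $\lambda>0$, let

$$F_\lambda(x)=f(x)+\tfrac\lambda2\|x-a\|^2,\qquad g_\lambda(x)=\nabla f(x)+\lambda(x-a),\qquad H_\lambda(x)=\nabla^2f(x)+\lambda I, \tag{1}$$

the last wherever it exists.

We call a set or a map *definable* if it is globally subanalytic. By (b), the restriction of $f$ to any ball is definable. We use the following standard facts [9, 10].

(D1) Sets described by first-order formulas in definable data are definable. From a definable family of nonempty sets, one point of each set can be chosen definably.

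(D2) For each integer $s$, a definable map on $D\subseteq\mathbb R^n$ is $C^s$ on an open set $D'\subseteq D$ such that $D\setminus D'$ has measure zero.

(D3) For a definable family of real functions on an interval there is an integer $K$ such that, apart from finitely many points, the domain of each member splits into at most $K$ intervals on which it is continuous and monotone.

(D4) Consider a bounded definable subset of $(0,1)\times\mathbb R^n$ with finite fibers over $(0,1)$. Over a small interval $(0,\bar\lambda)$, it is a finite union of graphs $\lambda\mapsto\varphi(\lambda^{1/c})$, where $c$ is a positive integer and $\varphi$ is analytic near $0$.

If $f$ is convex and twice differentiable, then $\|H_\lambda^{-1}\|\le1/\lambda$. We first show that, for almost every center, a bound of the same order holds at nearly stationary points without convexity.

**Proposition 1.** *There is a set $\mathcal N\subset\mathbb R^n$ of measure zero with the following property. For every $a\notin\mathcal N$ and $R>0$ there is $\kappa\ge1$ such that, if*

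$$\|x\|\le R,\qquad 0<\lambda<1/\kappa,\qquad \|g_\lambda(x)\|\le\lambda/\kappa,$$

*then $f$ is $C^3$ near $x$, the matrix $H_\lambda(x)$ is nonsingular, and*

$$\|H_\lambda(x)^{-1}\|\le\kappa/\lambda,\qquad \|\nabla^3f(x)\|\le\kappa/\lambda. \tag{2}$$

**Proof:** It suffices to treat an integer $R$ and centers in the cube $Q=(-R,R)^n$, and then to take the union of the exceptional sets over $R$. Let $L$ be a Lipschitz constant of $\nabla f$ on the ball of radius $R+1$. Let $Z$ be the set of points near which $f$ is not $C^3$. It is closed, and it has measure zero by (D2).

For $a\in Q$ and $0<\lambda<1$, define the compact set

$$S(a,\lambda)=\{x:\ \|x\|\le R,\ \nabla f(x)+\lambda(x-a)=0\}.$$

Put $\beta(x,\lambda)=\lambda\big(\|H_\lambda(x)^{-1}\|+\|\nabla^3f(x)\|\big)$, with $\beta=+\infty$ if $x\in Z$ or $H_\lambda(x)$ is singular. Let $M(a,\lambda)$ be the supremum of $\beta(\cdot,\lambda)$ on $S(a,\lambda)$, with $M=0$ if this set is empty. We show that

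$$\sup_{0<\lambda<1}\int_Q M(a,\lambda)\,da<\infty. \tag{3}$$

Let $D$ be the set of pairs $(a,\lambda)$ for which $S(a,\lambda)$ is nonempty and $\beta$ is finite on it. For such a pair the points of $S(a,\lambda)$ are isolated, and hence finite in number. By (D1) we can choose definably a point $\xi(a,\lambda)\in S(a,\lambda)$ at which $\beta$ is largest. Set $G(a,\lambda)=\nabla^2f(\xi(a,\lambda))$ on $D$, and $\xi=0$, $G=0$ outside $D$. These maps are definable, with $\|\xi\|\le R$ and $\|G\|\le L$.

Fix $\lambda$. The points of $S(a,\lambda)$ are preimages of $a$ under the locally Lipschitz map $\Psi(x)=x+\nabla f(x)/\lambda$. The set $\Psi(Z)$ has measure zero. By Sard's theorem, so has the set of critical values of $\Psi$ outside $Z$. Hence, for almost every $a$, either $M(a,\lambda)=0$ or $(a,\lambda)\in D$.

In the latter case, by (D2), we may assume that $\xi(\cdot,\lambda)$ is $C^1$ in a neighborhood of $a$ on which $\Psi(\xi(a',\lambda))=a'$. Differentiation gives, for every vector $v$,

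$$\partial_a\xi=\lambda H_\lambda(\xi)^{-1},\qquad \partial_aG\,[H_\lambda(\xi)v]=\lambda\nabla^3f(\xi)[v].$$

Therefore, for almost every $a$,

$$M(a,\lambda)\le\|\partial_a\xi\|+(L+1)\|\partial_aG\|.$$

Let $h$ be any entry of $\xi$ or $G$. By (D3), on each segment of $Q$ parallel to the $j$-th axis, $h$ has at most $K$ monotone pieces, with $K$ independent of the segment and of $\lambda$. The integral of $|\partial h/\partial a_j|$ over the segment is thus at most $2K\max\{R,L\}$. Fubini's theorem now gives (3).

By Fatou's lemma, $\liminf_{i\to\infty}M(a,1/i)<\infty$ for almost every $a$. By (D3), $M(a,\cdot)$ has a limit in $[0,\infty]$ as $\lambda\downarrow0$. This limit is therefore finite for almost every $a$.

Let $e(a)$ be the supremum of the numbers $e\in(0,1)$ such that $M(a,\lambda)\le1/e$ for all $\lambda\in(0,e)$, with $e(a)=0$ if there are none. The function $e$ is definable and positive almost everywhere. By (D2), almost every $a\in Q$ is a point at which $e$ is both positive and continuous. For such an $a$, choose $\kappa$ so that $\|a'-a\|\le1/\kappa$ implies $a'\in Q$ and $e(a')>1/\kappa$.

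Finally, let $x$ and $\lambda$ be as in the statement, and put $a'=a+g_\lambda(x)/\lambda$. Then $\|a'-a\|\le1/\kappa$ and $x\in S(a',\lambda)$. Hence $\beta(x,\lambda)\le M(a',\lambda)\le\kappa$, which proves the assertion. □

For the rest of this section, fix $a\notin\mathcal N$ and $R>0$. Let $\kappa$ be given by Proposition 1 for the radius $R+1$, and let $L$ be a Lipschitz constant of $\nabla f$ on that ball.

For $\lambda<1/\kappa$, the zeros of $g_\lambda$ in the ball are isolated, and hence finite in number. By (D4), for small $\lambda$ they are exactly the points $\varphi(\lambda^{1/c})$, where $(\varphi,c)$ ranges over a finite list. We call $\varphi$ a *branch* and $c$, taken as small as possible, its *index*. We denote by $\bar c$ the largest index ($\bar c=1$ if the list is empty).

We consider pairs $(x,\lambda)$ such that

$$\|x\|\le R,\qquad 0<\lambda\le\bar\lambda,\qquad \|g_\lambda(x)\|\le\lambda^4. \tag{4}$$

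The threshold $\bar\lambda$ will be reduced finitely many times. Both $\bar\lambda$ and the constants in $O(\cdot)$ depend only on $f$, $a$ and $R$.

**Proposition 2.** *If $\bar\lambda$ is sufficiently small, then (4) implies:*

*(i) $\|H_\lambda(x)^{-1}\|\le\kappa/\lambda$, the function $f$ is $C^3$ on the ball $\|z-x\|\le\lambda^2$, and on this ball*

$$\|H_\lambda(z)-H_\lambda(x)\|\le\kappa\|z-x\|/\lambda;$$

*(ii) there is a branch $\varphi$, of index $c$, with $\|x-\varphi(\lambda^{1/c})\|\le2\kappa\lambda^3$.*

**Proof:** If $\|z-x\|\le\lambda^2$, then $\|g_\lambda(z)\|\le\lambda^4+(L+1)\lambda^2\le\lambda/\kappa$ for small $\lambda$. Hence (2) holds on the whole ball, and (i) follows.

Let $\rho=2\kappa\lambda^3\le\lambda^2$ and $T(z)=z-H_\lambda(x)^{-1}g_\lambda(z)$. By (i), for $\|z-x\|\le\rho$ we have

$$\|T'(z)\|\le\kappa^2\rho/\lambda^2=2\kappa^3\lambda\le\tfrac12,\qquad \|T(x)-x\|\le\kappa\lambda^3=\rho/2.$$

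Thus $T$ is a contraction of this ball into itself. Its fixed point is a zero of $g_\lambda$, which proves (ii). □

The coefficient matrix $B=B(x,\lambda)$ may be chosen in either of two ways. The first is $B=H_\lambda(x)$, replaced by $I$ if the Hessian does not exist; it is accessed only through matrix-vector products. The second is the difference matrix with columns

$$Be_i=\lambda^{-3}\big[\nabla f(x+\lambda^3e_i)-\nabla f(x)\big]+\lambda e_i ,$$

where $e_i$ is the $i$-th coordinate vector. In both cases, under (4) and for small $\bar\lambda$, Proposition 2(i) gives

$$\|B-H_\lambda(x)\|\le\sqrt n\,\kappa\lambda^2,\qquad \|B^{-1}\|\le2\kappa/\lambda. \tag{5}$$

By a *truncated solution* of $Bd=-g$ we mean the vector obtained by applying CG, from $d=0$, to $B^TBd=-B^Tg$. The iterations are stopped as soon as

$$\|Bd+g\|\le\lambda^2\|g\| \tag{6}$$

or the normal equations are solved. This takes at most $n$ iterations, even for singular $B$ ([14], [11, Proposition 1]). If $B$ is nonsingular, the output satisfies (6).

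The following algorithm samples a branch at points very close to $x$, and extrapolates from the parameter $\lambda$ to $\lambda^2$. The integer $c$ is a guess for the index.

**Extrapolation Algorithm (EXT)**

**Data.** $x$, $\lambda\in(0,1)$, $B$, integer $c\ge1$.

**Step 0.** Set $t=\lambda^{1/c}$, $p=9c$, $y=0$, $j=0$.

**Step 1.** Set $t_j=t(1+j\lambda^3)$, $\mu_j=t_j^{\,c}$, $z_j=x$.

**Step 2.** Repeat $3p+3$ times: compute a truncated solution $d$ of $Bd=-g_{\mu_j}(z_j)$, and set $z_j=z_j+d$.

**Step 3.** Set $y=y+w_jz_j$, where

$$w_j=\prod_{0\le i\le p-1,\ i\ne j}\frac{t-1-i\lambda^3}{(j-i)\lambda^3}.$$

If $j=p-1$, return $y$. Otherwise set $j=j+1$ and go to Step 1.

The $w_j$ are the Lagrange weights at the point $t^2$ for the nodes $t_0,\dots,t_{p-1}$.

**Proposition 3.** *Assume that $\nabla f(a)\ne0$. If $\bar\lambda$ is sufficiently small and (4) holds, there is $c\le\bar c$ for which Algorithm EXT returns a point $y$ such that*

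$$\|g_{\lambda^2}(y)\|\le\lambda^8,\qquad F_{\lambda^2}(y)\le F_\lambda(x),\qquad \|y-x\|\le\lambda^{1/(2c)}. \tag{7}$$

**Proof:** Take $\varphi$ and $c$ from Proposition 2(ii), and let $u_j=\varphi(t_j)$. Then $g_{\mu_j}(u_j)=0$ and $\mu_j-\lambda=O(\lambda^4)$. Since $\varphi$ is Lipschitz continuous near $0$, we also have $\|x-u_j\|=O(\lambda^3)$.

Consider a step of the loop at Step 2, taken from a point $z$ with $\|z-u_j\|\le\|x-u_j\|$. The segment from $u_j$ to $z$ lies within $O(\lambda^3)$ of $x$. Hence $g_{\mu_j}(z)=\bar H(z-u_j)$, where $\bar H$ is the average of $H_{\mu_j}$ on the segment. By Proposition 2(i) and (5), $\|\bar H-B\|=O(\lambda^2)$ and $\|\bar H\|=O(1)$. We can write

$$z+d-u_j=B^{-1}\big[(B-\bar H)(z-u_j)+(Bd+g_{\mu_j}(z))\big].$$

By (5) and (6), it follows that $\|z+d-u_j\|=O(\lambda)\|z-u_j\|$. For small $\lambda$ the distance from $u_j$ does not increase, so the estimate applies to all $3p+3$ steps. At the end of Step 2 we have

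$$\|z_j-u_j\|=O(\lambda^{3p+6}). \tag{8}$$

Moreover $|w_j|=O(\lambda^{-3(p-1)})$, so (8) gives

$$\Big\|y-\sum_jw_j\varphi(t_j)\Big\|=O(\lambda^9).$$

The $p$-th derivative of $\varphi$ is bounded near $0$. The interpolation remainder formula, applied to each component, yields

$$\Big\|\sum_jw_j\varphi(t_j)-\varphi(t^2)\Big\|=O\Big(\prod_j|t^2-t_j|\Big)=O(t^p)=O(\lambda^9).$$

Consequently,

$$\|y-\varphi(t^2)\|=O(\lambda^9). \tag{9}$$

Since $g_{\lambda^2}(\varphi(t^2))=0$, the first inequality in (7) holds for small $\lambda$. Next,

$$\|y-x\|\le\|\varphi(t^2)-\varphi(t)\|+O(\lambda^3)=O(t),$$

and this is at most $t^{1/2}$ for small $\lambda$, which gives the third inequality.

For the second one, let $V(\mu)=F_\mu(\varphi(\mu^{1/c}))$. As $g_\mu$ vanishes along the branch,

$$V'(\mu)=\tfrac12\|\varphi(\mu^{1/c})-a\|^2.$$

Letting $\mu\downarrow0$ in the equation of the branch gives $\nabla f(\varphi(0))=0$, so that $\varphi(0)\ne a$. Hence $V(\lambda)-V(\lambda^2)\ge b\lambda$ for small $\lambda$, with $b>0$ valid for all the finitely many branches. Finally, $F_\lambda(x)=V(\lambda)+O(\lambda^3)$ and, by (9), $F_{\lambda^2}(y)=V(\lambda^2)+O(\lambda^9)$. The second inequality follows. □

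## 3. An extrapolated truncated Newton method

We take the starting point as the center. The guesses $c=1,2,\dots$ are tried in turn, and (7) serves as the acceptance test. If every guess fails, an ordinary descent method is applied to the regularized function.

**Extrapolated Truncated Newton Algorithm (ETN)**

**Data.** $x_0\in\mathbb R^n$ with $\nabla f(x_0)\ne0$.

**Step 0.** Set $a=x_0$, $\lambda_0=\min\{1/2,\|r(x_0)\|\}$, $k=0$, and go to Step 3.

**Step 1.** Set $B_k=B(x_k,\lambda_k)$ and $c=1$.

**Step 2.** If $c^2>\ln(1/\lambda_k)$, go to Step 3. Otherwise compute $y$ by Algorithm EXT with data $x_k,\lambda_k,B_k,c$. If (7) holds with $x=x_k$ and $\lambda=\lambda_k$, set $x_{k+1}=y$, $\lambda_{k+1}=\lambda_k^2$, and go to Step 4. If not, set $c=c+1$ and repeat Step 2.

**Step 3.** Set $\lambda_{k+1}=\lambda_k/2$. Starting from $x_k$, compute a point $x_{k+1}$ such that

$$F_{\lambda_{k+1}}(x_{k+1})\le F_{\lambda_{k+1}}(x_k),\qquad \|g_{\lambda_{k+1}}(x_{k+1})\|\le\lambda_{k+1}^4. \tag{10}$$

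**Step 4.** Set $k=k+1$ and go to Step 1.

Since $f\ge0$, the level sets of $F_\lambda$ are compact. Hence (10) is reached in finitely many steps by any method that remains in the initial level set and has stationary limit points. One such method is the gradient method with Armijo's rule. If $r$ is $C^2$, Proposition 4 of [11] shows that another is the truncated nonmonotone Gauss-Newton method, applied to the residual $(r(x),\sqrt{\lambda_{k+1}}\,(x-x_0))$.

The algorithm is therefore well defined. We omit a stopping criterion and analyze the infinite sequence.

**Proposition 4.** *For every starting point and every $k\ge1$, we have $\lambda_k\le2^{-k}\lambda_0$ and*

$$\|g_{\lambda_k}(x_k)\|\le\lambda_k^4,\qquad f(x_k)\le f(x_0),\qquad \|\nabla f(x_k)\|\le\lambda_k^4+\sqrt{2\lambda_kf(x_0)}.$$

*In particular, $\nabla f(x_k)\to0$.*

**Proof:** The bounds on $\lambda_k$ and $g_{\lambda_k}(x_k)$ follow from the instructions. By (7) and (10), the sequence $\{F_{\lambda_k}(x_k)\}$ is nonincreasing, and its first term is $f(x_0)$. Hence $f(x_k)\le f(x_0)$ and $\lambda_k\|x_k-x_0\|^2\le2f(x_0)$. The last inequality now follows from (1). □

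We can now prove the main result.

**Proposition 5.** *Assume (a) and (b), and let $\{x_k\}$ be generated by Algorithm ETN from a point $x_0$ outside the null set $\mathcal N$. Then either $\|x_k\|\to\infty$, or $\{x_k\}$ converges to a stationary point $x^*$ of $f$. The first case cannot occur if the level set $\{x: f(x)\le f(x_0)\}$ is bounded. In the second case there are integers $\bar k$ and $\bar c$ such that:*

*(i) for every $k\ge\bar k$, a trial point is accepted at Step 2 with $c\le\bar c$, so that Step 3 is not performed and $\lambda_{k+1}=\lambda_k^2$;*

*(ii) there is $\theta\in(0,1/2]$ such that*

$$\|x_k-x^*\|\le2\,\theta^{\,2^{k-\bar k}}\qquad\text{for all }k\ge\bar k;$$

*(iii) the gradient norms converge Q-quadratically, with*

$$\lim_{k\to\infty}\frac{\|\nabla f(x_{k+1})\|}{\|\nabla f(x_k)\|^2}=\frac1{\|x^*-x_0\|}.$$

**Proof:** If the level set is bounded, so is $\{x_k\}$, by Proposition 4. In general, suppose that $\|x_k\|$ does not tend to infinity. Then there is $R$ such that $\|x_k\|\le R-1$ for infinitely many $k$. Let $\bar c$ and $\bar\lambda$ be given by Proposition 3 for this $R$, and put $\theta_k=\lambda_k^{1/(2\bar c)}$. Since $\lambda_k\to0$, we can choose $\bar k\ge1$ with

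$$\|x_{\bar k}\|\le R-1,\qquad \lambda_{\bar k}\le\bar\lambda,\qquad \bar c^{\,2}\le\ln(1/\lambda_{\bar k}),\qquad \theta_{\bar k}\le\tfrac12 .$$

Let $k\ge\bar k$ and assume that $\|x_k\|\le R$. By Proposition 4, the pair $(x_k,\lambda_k)$ satisfies (4). By Proposition 3, some guess not exceeding $\bar c$ passes the test (7). Thus the first successful guess $c$ is at most $\bar c$, whether or not it is the index of a branch. It follows that

$$\theta_{k+1}=\theta_k^2\le\theta_k/2,\qquad \|x_{k+1}-x_k\|\le\lambda_k^{1/(2c)}\le\theta_k .$$

The steps taken from $\bar k$ onward then have total length at most $2\theta_{\bar k}\le1$. By induction, $\|x_k\|\le R$ for all $k\ge\bar k$, and (i) holds.

The same estimates show that $\{x_k\}$ converges to a point $x^*$, with $\|x_k-x^*\|\le2\theta_k$. This is (ii), with $\theta=\theta_{\bar k}$.

By Proposition 4, $x^*$ is stationary, and hence $x^*\ne x_0$. Since $\|\nabla f(x_k)+\lambda_k(x_k-x_0)\|\le\lambda_k^4$, we have

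$$\|\nabla f(x_k)\|/\lambda_k\to\|x^*-x_0\|.$$

Together with $\lambda_{k+1}=\lambda_k^2$, this proves (iii). □

As in [11], the limit is in general only known to be stationary. Near a zero of the residual more can be said, and no assumption on the level set is needed.

**Proposition 6.** *Assume (a) and (b), let $r(\bar x)=0$, and let $\delta>0$. There is a neighborhood $U$ of $\bar x$ such that, for every $x_0\in U\setminus\mathcal N$ with $r(x_0)\ne0$, Algorithm ETN converges to a point $x^*$ with $r(x^*)=0$ and $\|x^*-\bar x\|\le\delta$. Assertions (i)–(iii) of Proposition 5 hold.*

**Proof:** We use the Łojasiewicz gradient inequality for subanalytic functions [5, Theorem 3.1]. After reducing $\delta\le1$, it gives $C,\gamma>0$ such that

$$f(x)\le C\|\nabla f(x)\|^{1+\gamma}\qquad\text{for }\|x-\bar x\|\le\delta. \tag{11}$$

In particular, the stationary points in this ball are zeros of $r$. Define on $(0,1)$ the increasing function

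$$\omega(\lambda)=2\sqrt C\,\lambda^{\gamma/2}+\exp\!\Big(-\tfrac12\sqrt{\ln(1/\lambda)}\Big).$$

The series $\sum_{k\ge1}\omega(2^{-k}\lambda)$ converges, and its sum tends to zero with $\lambda$. We can therefore choose $U$ so that every $x_0$ in the statement satisfies $\|x_0-\bar x\|\le\delta/2$, $\lambda_0=\|r(x_0)\|$, and

$$\sqrt{2\lambda_0}+\sum_{k\ge1}\omega(2^{-k}\lambda_0)\le\delta/2. \tag{12}$$

Let $\rho_k=\|x_k-x_0\|$. By (10), $\rho_1^2\le2f(x_0)/\lambda_1=2\lambda_0$.

Let $k\ge1$ and assume that $\rho_k\le\delta/2$. Then $\|\nabla f(x_k)\|\le\lambda_k\rho_k+\lambda_k^4\le\lambda_k$, so (11) gives $f(x_k)\le C\lambda_k^{1+\gamma}$. If $x_{k+1}$ is computed at Step 3, then by (10)

$$\rho_{k+1}^2\le\rho_k^2+2f(x_k)/\lambda_{k+1}\le\rho_k^2+4C\lambda_k^{\gamma}.$$

If it is accepted at Step 2, then $c^2\le\ln(1/\lambda_k)$, and by (7)

$$\rho_{k+1}\le\rho_k+\lambda_k^{1/(2c)}\le\rho_k+\exp\!\Big(-\tfrac12\sqrt{\ln(1/\lambda_k)}\Big).$$

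In both cases $\rho_{k+1}\le\rho_k+\omega(2^{-k}\lambda_0)$. By (12) and induction, $\rho_k\le\delta/2$ for all $k$. Hence the iterates remain within $\delta$ of $\bar x$, Proposition 5 applies, and its limit is a zero of $r$ by (11). □

With the residuals listed after condition (b), Proposition 6 applies at every solution of a system of analytic equations and inequalities, and at every solution of an analytic complementarity problem. Neither a constraint qualification nor strict complementarity is required.

## 4. Computational cost and an example

We consider the convergent case of Proposition 5. An iteration with $k\ge\bar k$ uses one matrix and solves at most

$$\sum_{c=1}^{\bar c}9c(27c+3)\le270\,\bar c^{\,3}$$

linear systems. Each system requires one gradient and at most $n$ CG iterations. In addition there are at most $\bar c$ acceptance tests, and $n$ gradient evaluations if the difference matrix is used.

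Thus both $\|x_k-x^*\|\le\varepsilon$ and $\|\nabla f(x_k)\|\le\varepsilon$ are reached after $\log_2\ln(1/\varepsilon)+O(1)$ iterations, and with $O(\log\log(1/\varepsilon))$ gradient evaluations. With exact Hessian-vector products, Steps 1 and 2 store a fixed number of vectors, independently of $\bar c$.

For large $n$, truncation gives a second bound, which involves the nullity of the Hessian in place of the dimension.

**Proposition 7.** *In the convergent case of Proposition 5, assume that $f$ is $C^2$ near $x^*$. Let $\nu$ be the nullity of $\nabla^2f(x^*)$, and let $\chi$ be the ratio of its largest to its smallest nonzero singular value ($\chi=1$ if $\nu=n$). Then, for all large $k$, each linear system at iteration $k$ requires at most $5\chi(\nu+1)\ln(1/\lambda_k)$ CG iterations.*

**Proof:** The case $\nu=n$ is immediate. Otherwise, let $[\sigma_-,\sigma_+]$ be the smallest interval containing the nonzero singular values of $\nabla^2f(x^*)$. By (5), $B_k\to\nabla^2f(x^*)$. Hence, for large $k$, the matrix $B_k$ has $n-\nu$ singular values in $[\sigma_-/2,2\sigma_+]$, while the others, $s_1,\dots,s_\nu$, lie in $[\lambda_k/(2\kappa),\sigma_-/2]$.

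The $i$-th CG iterate minimizes $\|P(B_kB_k^T)g\|$ over the polynomials $P$ of degree at most $i$ with $P(0)=1$, and the minimum equals $\|B_kd+g\|$ [14]. Take

$$P(z)=C_l(z)\prod_{j=1}^{\nu}(1-z/s_j^2),$$

where $C_l$ is the Chebyshev polynomial of degree $l$ for the interval $[\sigma_-^2/4,4\sigma_+^2]$, normalized by $C_l(0)=1$. Then $P$ vanishes at each $s_j^2$, and on that interval

$$|P(z)|\le2e^{-l/(2\chi)}\,(4\sigma_+\kappa/\lambda_k)^{2\nu}.$$

The right-hand side is at most $\lambda_k^2$ for some $l=4\chi(\nu+1)\ln(1/\lambda_k)+O(1)$. Hence (6) holds after at most $\nu+l$ iterations, and the assertion follows. □

Since $\ln(1/\lambda_k)$ doubles at each iteration, the total number of CG iterations needed for $\|\nabla f(x_k)\|\le\varepsilon$ is $O(\bar c^{\,3}\chi(\nu+1)\ln(1/\varepsilon))$, apart from an additive term independent of $\varepsilon$.

The index $\bar c$ may be large, but it can be much smaller than the multiplicity of the solution. Consider the Extended Powell singular function, problem 2 in [11]. It consists of $n/4$ blocks with residuals

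$$x_1+10x_2,\qquad \sqrt5\,(x_3-x_4),\qquad (x_2-2x_3)^2,\qquad \sqrt{10}\,(x_1-x_4)^2 .$$

Its only zero, the origin, has multiplicity $2^{n/2}$. From a generic point, the pure Gauss-Newton method annihilates the linear residuals and halves each of the squared linear forms at every step. Its rate is therefore linear.

Write $f=P_2+P_4$, with $P_2$ quadratic and $P_4$ quartic, and let $W$ be the null space of $P_2$. Put $\lambda=t^3$ and $x=t^3u+tw$, with $u\in W^\perp$ and $w\in W$. The equation $g_\lambda(x)=0$ becomes

$$\nabla P_2(u)+\nabla P_4(w+t^2u)+t^3u+tw=x_0 .$$

The squared linear forms give coordinates $s_i$ on $W$, in which $P_4=\sum_i\gamma_is_i^4$ with $\gamma_i>0$. At $t=0$, the component of the equation along $W$ reads $4\gamma_is_i^3=\alpha_i(x_0)$, where the $\alpha_i$ are nonzero linear forms. The component along $W^\perp$ then determines $u$.

If no $\alpha_i(x_0)$ vanishes, the Jacobian with respect to $(u,w)$ is block triangular and nonsingular. By the implicit function theorem, $x$ is analytic in $t$. Since $f$ is convex, this is the only branch. Hence, for every $n$ and almost every starting point, Proposition 5 holds with $\bar c=3$.

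We have given no bound on the iteration $\bar k$ at which the fast rate begins, and the exponents in Algorithm EXT were chosen to keep the proofs short. The weights $w_j$ grow like $\lambda^{-3(p-1)}$, so a literal implementation would need extended precision. No computational experiments are reported. The results show that, under (a) and (b) and for almost every starting point, singularity of the solution does not prevent quadratic convergence of a method that uses only function values, gradients and truncated linear solves.
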